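# A Short Proof of the Offline-to-Online Regret Bound for Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu et al. (2024) bound the Bayesian regret of Thompson sampling in a linear MDP by an expression that interpolates between the offline and online rates. We give a short, self-contained proof of this bound. We expand the regret once in the true MDP and once in the sampled MDP, and control both expansions by one cancellation argument. The proof uses no mutual information, confidence sets or matrix concentration. It holds for every prior and all sample sizes, and up to logarithms it saves a factor $\sqrt d$. We also show that the bound can fail when the action set is infinite.

## 1 Introduction

An agent that receives a dataset before it starts acting should perform well immediately, and it should keep improving. Pessimism serves the first goal and optimism the second. Hu et al. (2024) argue that Thompson sampling (TS) serves both. Their main theorem (their Section 3.2) concerns a linear MDP of dimension $d$ and horizon $H$, with $N$ offline transitions and $T$ online steps. It states that

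$$
\mathrm{BayesRegret}(N,T)\le c\sqrt{d^3H^3\iota}\left(\sqrt{N/C^\dagger_\beta+T}-\sqrt{N/C^\dagger_\beta}\right),\tag{1}
$$

where $C^\dagger_\beta$ measures the coverage of the dataset, $c$ is a universal constant and $\iota$ is a logarithmic factor.

Their argument first bounds regret by information gain, which it evaluates with a Gaussian posterior. It imports the uniform confidence bound of Jin et al. (2021), which rests on self-normalized concentration and a covering of bonus functions. It then follows the combined offline and online covariance matrix through matrix concentration and an eigenvalue computation. The last step involves a condition number and requires $N$ or $T$ to be large. We ask:

> *Does a bound that interpolates between two regimes need a proof that interpolates?*

It does not, for three reasons.

1. Up to a constant, the right side of (1) is the minimum of an online bound and an offline bound, so the two can be proved separately.
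2. The regret of TS is a difference of values between the sampled and the true MDP. Expanding it along trajectories of the true MDP gives the online bound. Expanding it along trajectories of the sampled MDP gives the offline bound.
3. Both expansions need only that the two MDPs nearly agree on the data. This follows by adding two copies of one inequality, so that the observed outcomes cancel.

We obtain (1) with $c=25$ and $\iota=\ell^2/d$, where $\ell\le\log(3|\mathcal A|(N+T))$ and $\mathcal A$ is the action set. Statement (1) leaves $\iota$ unspecified, while the argument of Hu et al. arrives at a single logarithm. Our logarithm is squared, and our power of $d$ is lower.

### 1.1 Related Works

**Offline RL.** The Bayesian coverage coefficient is due to Uehara & Sun (2021), who use it to analyze a policy optimization method based on posterior sampling. The idea that probability matching can replace pessimism is theirs.

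**Offline-to-Online RL.** Song et al. (2022) give frequentist guarantees for mixing the two kinds of data. The closest work after Hu et al. is Chen (2026), who bounds the regret of information-directed sampling by the minimum of an online and an offline term. That analysis assumes known dynamics and a Gaussian model, and its coverage coefficient depends on the algorithm. It uses an exact Gaussian second-moment identity. Our estimate (7) plays the same role for unknown dynamics and arbitrary priors.

**Bayesian RL and Regression.** Probability matching and the expansion in the true MDP come from Osband et al. (2013) and Russo & Van Roy (2014). Goo & Hong (2026) treat arbitrary priors in online tabular and linear mixture MDPs. Covering value functions instead of models follows Jin et al. (2020) and Zanette et al. (2020). The quantity $Z$ in our proof is an offset process as in Liang et al. (2015), and the ghost sample is from Vapnik & Chervonenkis (1971). These tools are standard, and our contribution is their arrangement into a proof of (1).

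## 2 Preliminaries

### 2.1 Episodic Reinforcement Learning

Fix a state space $\mathcal S$, possibly infinite, a finite action set $\mathcal A$, a horizon $H$ and an initial state $s_1$. For each step $h\in[H]$ and pair $x=(s,a)$, a model $M$ specifies the law of an *outcome* $(r,s')\in[0,1]\times\mathcal S$. Its Bellman operator is
$$(\mathbb B_h^Mg)(x)=\mathbb E_M[r+g(s')\mid x].$$
We write $V^\pi_{M,h}$ for the value function of a policy $\pi$, with $V^\pi_{M,H+1}=0$. The optimal policy $\pi^*_M$ is greedy for the optimal $Q$-function, with ties broken by a fixed order on $\mathcal A$. Spaces are standard Borel and maps are Borel, so the suprema below are universally measurable.

### 2.2 Linear Function Approximation

**Definition 2.1 (Linear MDP; Jin et al., 2020).** Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be known, with $\|\phi\|\le1$. A model is *linear* if its mean reward at step $h$ is $\phi^\top\theta_h$ and its next-state law is $\phi^\top\mu_h$, for a vector $\theta_h$ and a vector of signed measures $\mu_h$.

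Thus, for every $g:\mathcal S\to[0,H-1]$,
$$
\mathbb B^M_hg=\phi^\top w^M_h(g)\in[0,H],\qquad \|w_h^M(g)\|\le H\sqrt d .
$$
The norm bound is the usual normalization, and it costs nothing. By John's theorem (1948), in suitable coordinates on the span of the features, the closed convex hull of $\pm\phi$ lies between the balls of radii $1/\sqrt d$ and $1$. Then $\|w\|\le\sqrt d\,\sup|\phi^\top w|$. Neither the regret nor the coverage depends on the coordinates.

### 2.3 Offline Data and Bayesian Learning

The true model $M$ is drawn from an arbitrary prior $\beta$ on linear models. The dataset has $L$ records, independent given $M$, and $N=LH$. For each $h$, record $i$ contains a pair $x_{i,h}$ and an outcome $(r_{i,h},s'_{i,h})$ drawn from $M$ at that pair. Let $\rho_h$ be the average law of $x_{1,h},\dots,x_{L,h}$ given $M$. It may depend on $M$, as it does when the records are trajectories of a behavior policy.

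There are $K\ge1$ online episodes, and $T=KH$. We store episode $k$ as record $L+k$ and write
$$
\phi_{i,h}=\phi(x_{i,h}),\qquad \Lambda_{m,h}=I+\sum_{i\le m}\phi_{i,h}\phi_{i,h}^\top,\qquad n=L+K,\qquad \ell=\log(3|\mathcal A|n)>1 .
$$
As usual, $\|u\|_\Lambda^2=u^\top\Lambda u$.

Let $\mathcal H_k$ be all the data before episode $k$. TS draws $M_k$ from the posterior $\beta_k=\mathbb P(M\in\cdot\mid\mathcal H_k)$ and follows $\pi_k=\pi^*_{M_k}$ for that episode. One draw per episode is what the proof of Hu et al. analyzes. Their pseudocode redraws at every step, which is known to prevent deep exploration (Russo et al., 2018).

The only property of the posterior that our upper bounds use is *probability matching*:
$$
(M_k,\mathcal H_k)\ \text{ has the same law as }\ (M,\mathcal H_k).\tag{2}
$$
Put $\Delta_k=V^{\pi_M^*}_{M,1}(s_1)-V^{\pi_k}_{M,1}(s_1)$ and $\mathrm{BayesRegret}(N,T)=\sum_{k\le K}\mathbb E\Delta_k$. The expectation is over the model, the dataset and the interaction.

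**Definition 2.2 (Bayesian coverage; Uehara & Sun, 2021).** Let $\Sigma^*_h(M)$ be the mean of $\phi\phi^\top$ at step $h$ when $\pi_M^*$ is run in $M$, and let $\Sigma_{\rho_h}=\mathbb E_{\rho_h}[\phi\phi^\top]$. Set
$$
c_h(M)=\inf\{c:\Sigma_h^*(M)\preceq c\,\Sigma_{\rho_h}\},\qquad C_\beta^\dagger=\max_h\mathbb E_{M\sim\beta}\,c_h(M).
$$

By the tower property, $C^\dagger_\beta\le\mathbb E\,C^\dagger_{\beta_k}$ for every $k$. Our bounds increase with the coefficient, so they also hold with any almost sure or average bound on the coefficient of a posterior.

## 3 Theoretical Analysis

Section 3.1 bounds the regret of one episode in two ways. Section 3.2 deduces (1).

### 3.1 Probability-Matching Analysis

In the true MDP, $\pi_k$ generates the next record, so its errors are charged to new data. In the sampled MDP, $\pi_k$ is optimal, so by (2) it is covered as well as the true optimal policy is.

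**Theorem 3.1.** *Let $R^2=42\,dH^2\ell$. For every $k\le K$,*
$$
\mathbb E\Delta_k\le R\sum_{h=1}^H\sqrt{\mathbb E\,\|\phi_{L+k,h}\|^2_{\Lambda_{L+k-1,h}^{-1}}}\,,\tag{3}
$$
$$
\mathbb E\Delta_k\le R\sum_{h=1}^H\sqrt{\mathbb E\operatorname{tr}\big(\Sigma_h^*(M)\Lambda_{L,h}^{-1}\big)}\,.\tag{4}
$$

*Proof.* See Appendix A.1. ∎

### 3.2 Regret in Linear MDPs

The elliptical potential lemma bounds both right-hand sides. We apply it to the online records for (3) and to the offline records for (4).

**Theorem 3.2 (Main theorem).** *For every prior on linear MDPs, every $L\ge0$ and every $K\ge1$,*
$$
\mathrm{BayesRegret}(N,T)\le25\sqrt{d^2H^3\ell^2}\left(\sqrt{N/C^\dagger_\beta+T}-\sqrt{N/C^\dagger_\beta}\right).
$$
*If $L\ge1$, every episode also satisfies $\mathbb E\Delta_k\le10\,dH^2\ell\sqrt{C_\beta^\dagger/L}$.*

*Proof.* See Appendix A.2. ∎

Hu et al. do not specify the size of $\mathcal A$, though their proof sums over actions and they use the model of Jin et al. (2020), where $\mathcal A$ is finite. Their formal statement assumes that $N$ or $T$ is large. In that regime $|\mathcal A|$ disappears from our bound, since $\ell=O(\log(N+T))$ once $N+T\ge|\mathcal A|$. The next result, which the main proof does not use, shows that finiteness cannot be dropped.

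**Proposition 3.3.** *There are a prior and a behavior policy, with $d=4$, $H=2$, countable $\mathcal S$ and $\mathcal A$, and $C_\beta^\dagger\le9$, such that*
$$\mathbb E\Delta_1\ge\frac1{64\,j(j+1)}\qquad\text{whenever }L=2^j,\ j\ge1.$$
*Hence (1) fails at $T=2$ for arbitrarily large $N$, for any $\iota$ polylogarithmic in $N$.*

*Proof.* See Appendix A.3. ∎

## 4 Conclusion

The offline and online guarantees of TS are two expansions of the same difference of values, and the interpolating bound is their minimum up to a constant. Probability matching is the only property of the posterior needed. We do not know whether $\ell^2$ can be replaced by $\ell$ for arbitrary priors.

## A Missing Proofs

### A.1 Proof of Theorem 3.1

**Step 1: two expansions.** By (2), $M$ and $M_k$ have the same expected optimal value, so
$$\mathbb E\Delta_k=\mathbb E\big[V^{\pi_k}_{M_k,1}(s_1)-V^{\pi_k}_{M,1}(s_1)\big].$$
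For any two models and any policy, telescoping the Bellman equations gives
$$
V^\pi_{M',1}(s_1)-V^\pi_{M'',1}(s_1)=\sum_h\mathbb E_{\pi,M''}\Big[\big((\mathbb B_h^{M'}-\mathbb B_h^{M''})V^\pi_{M',h+1}\big)(s_h,a_h)\Big].\tag{5}
$$
Put
$$u_h(g)=w_h^{M_k}(g)-w_h^M(g),\qquad g_h^{\rm on}=V^{\pi_k}_{M_k,h+1},\qquad g_h^{\rm off}=V^{\pi_k}_{M,h+1}.$$
Applying (5) to $M_k$ and $M$ in both orders yields
$$
\mathbb E\Delta_k=\sum_h\mathbb E\big[\phi_{L+k,h}^\top u_h(g_h^{\rm on})\big]=\sum_h\mathbb E\big[\tilde\phi_h^\top u_h(g_h^{\rm off})\big],\tag{6}
$$
where $\tilde\phi_h$ is the feature at step $h$ of a simulated run of $\pi_k$ in $M_k$. By (2) again,
$$
\mathbb E\|\tilde\phi_h\|^2_{\Lambda_{L,h}^{-1}}=\mathbb E\operatorname{tr}\big(\Sigma_h^*(M_k)\Lambda_{L,h}^{-1}\big)=\mathbb E\operatorname{tr}\big(\Sigma_h^*(M)\Lambda_{L,h}^{-1}\big).
$$
Therefore (3) and (4) follow from (6) and Cauchy–Schwarz once we show
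$$
\mathbb E\|u_h(g)\|^2_{\Lambda_{m,h}}\le R^2\quad\text{for }(g,m)=(g_h^{\rm on},L+k-1)\text{ and }(g,m)=(g_h^{\rm off},L).\tag{7}
$$

**Step 2: cancellation.** Fix $h$ and drop it from the notation. Let $\mathcal F$ be the set of functions $\phi^\top w$ with values in $[-H,H]$, and let $\mathcal Q\subset\mathcal F$ consist of those with values in $[0,H-1]$. Let $\pi_v$ be the greedy rule for $\phi^\top v$. All $Q$-functions of a linear model are linear, so
$$
g^{\rm on}\in\mathcal G^{\rm on}=\{s\mapsto\max_aq(s,a):q\in\mathcal Q\},\qquad
g^{\rm off}\in\mathcal G^{\rm off}=\{s\mapsto q(s,\pi_v(s)):q\in\mathcal Q,\ v\in\mathbb R^d\}.
$$
Take either case of (7), and let $\mathcal G$ be its class. For a model $M'$, define
$$
\xi_i^{M'}(g)=r_i+g(s_i')-(\mathbb B^{M'}g)(x_i)\in[-H,H],
$$
$$
Z(M')=\sup_{f\in\mathcal F,\,g\in\mathcal G}\ \sum_{i\le m}\big[4f(x_i)\,\xi_i^{M'}(g)-f(x_i)^2\big].
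$$
Since $Z(M')$ is a fixed function of $(M',\mathcal H_k)$, (2) gives $\mathbb EZ(M_k)=\mathbb EZ(M)$.

For the $g$ of (7), the function $f=\phi^\top u(g)$ lies in $\mathcal F$ and satisfies $f(x_i)=\xi_i^M(g)-\xi_i^{M_k}(g)$. Insert $(f,g)$ in $Z(M)$ and $(-f,g)$ in $Z(M_k)$, and add:
$$
Z(M)+Z(M_k)\ge2\sum_{i\le m}f(x_i)^2 .
$$
As $\|u(g)\|^2\le4dH^2$, it follows that $\mathbb E\|u(g)\|^2_{\Lambda_m}\le4dH^2+\mathbb EZ(M)$. It remains to prove $\mathbb EZ(M)\le38\,dH^2\ell$.

**Step 3: counting.** Condition on $M$. In the supremum norm, $\mathcal F$ and $\mathcal Q$ lie in a ball of radius $H$ in a space of dimension at most $d$. By comparing volumes, a maximal $(H/n)$-separated subset of either is an $(H/n)$-net with at most $(1+2n)^d\le(3n)^d$ points.

Round $f$ and $q$ to these nets, leaving $v$ unchanged. This moves $f$ by at most $H/n$ and $\xi_i^M(g)$ by at most $2H/n$, so it moves each summand by at most $14H^2/n$. Hence $Z(M)\le14H^2+Z_0$, where $Z_0$ is the supremum with $f$ and $q$ in the nets. We show that $\mathbb EZ_0\le24\,dH^2\ell$.

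*Online case.* There are at most $(3n)^{2d}$ pairs $(f,g)$. For each, $\xi_i^M(g)$ has mean zero given $x_i$ and the earlier transitions at step $h$. Lemma B.1 gives $\mathbb EZ_0\le16\,dH^2\ell$.

*Offline case.* Condition also on $x_1,\dots,x_L$, and draw a second, independent outcome $(\bar r_i,\bar s_i)$ at each $x_i$. Then $\xi_i^M(g)$ is the mean, over the second outcomes, of
$$\delta_i(g)=r_i+g(s_i')-\bar r_i-g(\bar s_i)\in[-H,H].$$
The records are independent, so exchanging the two outcomes at any index preserves their joint law. With independent uniform signs $\sigma_i$, Jensen's inequality therefore gives
$$
\mathbb EZ_0\le\mathbb E\sup_{f,q,v}\ \sum_{i\le L}\big[4f(x_i)\,\sigma_i\delta_i(g)-f(x_i)^2\big],
$$
where $f$ and $q$ range over the nets and $g(s)=q(s,\pi_v(s))$.

Now condition on everything except the signs. The sum depends on $v$ only through the actions of $\pi_v$ at the $2L$ states $s_i',\bar s_i$. These actions are determined by the signs of at most $L|\mathcal A|(|\mathcal A|-1)$ linear forms $v\mapsto(\phi(s,a)-\phi(s,b))^\top v$. By Lemma B.2, the supremum is a maximum of at most
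$$(3n)^{2d}(2n|\mathcal A|^2)^d\le e^{3d\ell}$$
sums. Lemma B.1 gives $\mathbb EZ_0\le24\,dH^2\ell$.

In both cases $\mathbb EZ(M)\le14H^2+24\,dH^2\ell\le38\,dH^2\ell$, which proves (7). ∎

### A.2 Proof of Theorem 3.2

Let $B=HR\sqrt{2d\ell}\le10\,dH^2\ell$. Summing (3) over $k$, with Cauchy–Schwarz and Lemma B.3, gives
$$
\mathrm{BayesRegret}(N,T)\le B\sqrt K .
$$
This is enough if $L=0$ or $C_\beta^\dagger=\infty$. Otherwise, put $\alpha=L/C_\beta^\dagger$.

For $i\le L$ we have $\Lambda_{i-1,h}\preceq\Lambda_{L,h}$, and $\phi_{i,h}$ is independent of $\Lambda_{i-1,h}$ given $M$. Definition 2.2 and Lemma B.3 thus give
$$
\mathbb E\big[\operatorname{tr}(\Sigma_h^*(M)\Lambda_{L,h}^{-1})\,\big|\,M\big]\le\frac{c_h(M)}L\sum_{i\le L}\mathbb E\Big[\|\phi_{i,h}\|^2_{\Lambda_{i-1,h}^{-1}}\,\Big|\,M\Big]\le\frac{2d\ell\,c_h(M)}L .
$$
By (4), $\mathbb E\Delta_k\le B/\sqrt\alpha$ for every $k$. Combining the two bounds,
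$$
\mathrm{BayesRegret}(N,T)\le\frac{BK}{\sqrt{\max\{K,\alpha\}}}\le\frac{(1+\sqrt2)BK}{\sqrt{\alpha+K}+\sqrt\alpha}\le25\,dH^2\ell\,\big(\sqrt{\alpha+K}-\sqrt\alpha\big).
$$
Substituting $L=N/H$ and $K=T/H$ completes the proof. ∎

### A.3 Proof of Proposition 3.3

We hide a random subset of a large state space, a device also used by Foster et al. (2021). A sampled policy will be covered on its own subset but not on the true one. First fix $L\ge1$, and put $m=4L$ and $\eta=(2L)^{-1/2}$.

*The instance.* The states are $s_1$ and the pairs $(i,b)\in[m]\times\{0,1\}$. The actions are the strings $a\in\{0,1\}^m$ and three *probes*. Give the actions distinct labels $t_a\in[0,\eta]$, with the probes at $0,\eta/2,\eta$. At state $(i,b)$, let $e=1$ if $a$ is a string with $a_i\ne b$, and let $e=0$ otherwise. The feature there is $\frac12(1,t_a,t_a^2,e)$. At $s_1$ it is $\frac12(1,0,0,0)$.

A model is a uniformly random pair $(z,\kappa)\in\{0,1\}^m\times\{0,1\}$. Step 1 pays nothing and moves to $(i,z_i)$ with $i$ uniform. Step 2 moves to $s_1$ and pays a Bernoulli reward with mean
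$$\tfrac12-\tfrac14(t_a-t_z)^2-\tfrac14\kappa e .$$
This is a linear MDP. The behavior policy plays a uniformly random probe.

*Coverage.* Clearly $c_1=1$. At every state reachable at step 2, the optimal action is $z$, and it has $e=0$. The Lagrange basis polynomials for the three probe labels are bounded by $1$ on $[0,\eta]$. So every quadratic $P$ satisfies $P(t_z)^2\le3\sum_{\text{probes }a}P(t_a)^2$, which gives $c_2\le9$.

*Regret.* Let $(z',\kappa')$ be the first posterior sample, and let $I$ be the index drawn in the first online episode. The data do not involve $\kappa$, so $\kappa$ and $\kappa'$ are independent fair bits, independent of $(z,z',I)$. If $\kappa'=0$, the agent plays $z'$ at step 2. If also $\kappa=1$ and $z_I'\ne z_I$, it loses at least $1/4$.

Replace the offline rewards at step 2 by fair coins, keeping the rule that generates $z'$ from the data. This changes the law of $(z,z',I)$ by at most $L\eta^2/4=1/8$ in total variation. After the replacement, the coordinates of $z$ that do not appear in the data are fair bits given the data and $z'$. The index $I$ is such a coordinate with probability at least $3/4$. In the original experiment, therefore, $\mathbb P(z_I'\ne z_I)\ge3/8-1/8=1/4$, and $\mathbb E\Delta_1\ge1/64$.

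*One instance for all scales.* Take the disjoint union of these blocks for $L=2^j$, $j\ge1$, sharing the state $s_1$. Give block $j$ prior weight $1/(j(j+1))$. At a state of block $j$, an action from another block acts as the probe with label $0$, and the behavior policy uses the probes of block $j$. The coefficient is still at most $9$. The first transition reveals the block, so for $L=2^j$ the bound above holds conditionally on block $j$. Regret is nonnegative on the other blocks, and the claim follows. ∎

## B Auxiliary Lemmas

All three lemmas are classical. We include their proofs for completeness.

**Lemma B.1 (Offset maximal inequality; cf. Liang et al., 2015).** *For each $j$ in a finite set $J$, let $(f_i^j)_{i\le m}$ be predictable, and let $(\xi_i^j)_{i\le m}$ be martingale differences with $|\xi_i^j|\le H$. Put $S_j=\sum_i[4f_i^j\xi_i^j-(f_i^j)^2]$. Then $\mathbb E\max_jS_j\le8H^2\log|J|$.*

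*Proof.* Hoeffding's lemma states that $\mathbb Ee^{t\xi}\le e^{t^2H^2/2}$ for centered $\xi$ with $|\xi|\le H$. Applying it conditionally to each term gives $\mathbb Ee^{\lambda S_j}\le1$ for $\lambda=1/(8H^2)$. By Jensen's inequality, $\exp(\lambda\,\mathbb E\max_jS_j)\le\sum_j\mathbb Ee^{\lambda S_j}\le|J|$. ∎

**Lemma B.2 (Sign patterns; cf. Cover, 1965).** *Any $p$ linear forms on $\mathbb R^d$ realize at most $(2p+1)^d$ sign patterns in $\{-,0,+\}^p$.*

*Proof.* Let $F(p,d)$ be the largest possible number, so that $F(0,d)=F(p,0)=1$. The vectors with a given pattern form a convex cell. A further nonzero form splits a cell only if the cell meets its kernel, and then into at most three parts. Hence $F(p,d)\le F(p-1,d)+2F(p-1,d-1)$. By induction, this is at most $(2p-1)^{d-1}(2p+1)\le(2p+1)^d$. ∎

**Lemma B.3 (Elliptical potential; cf. Abbasi-Yadkori et al., 2011).** *For every $h$, $\ \sum_{i\le n}\|\phi_{i,h}\|^2_{\Lambda_{i-1,h}^{-1}}\le2d\ell$.*

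*Proof.* Let $y_i\in[0,1]$ be the $i$-th term. Then $\det\Lambda_{i,h}=(1+y_i)\det\Lambda_{i-1,h}$ and $y_i\le2\log(1+y_i)$. The sum is therefore at most $2\log\det\Lambda_{n,h}\le2d\log(1+n)\le2d\ell$. ∎
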